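# Sharp Cost Bounds and a Convergent Hierarchy for Suboptimal Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Horowitz and Burdick compute stochastic control Lyapunov functions for linearly solvable systems by sum of squares programming. They bound the excess cost of the resulting controller by $-\lambda\log(1-\epsilon/\eta)$, where $\eta$ is the minimum of the desirability function and $\epsilon<\eta$ is its approximation error. This paper shows that, under the same hypotheses, the excess cost is at most $-\lambda\log(1-\epsilon/\eta)-\lambda\epsilon/\eta$. This bound is of second order in $\epsilon$, and it is sharp over feasible points of their program. The method is then extended to polynomial systems whose noise vanishes at the equilibrium and dominates the control channels elsewhere. Such systems may be open-loop unstable and may have noise in unactuated states. For a nondegenerate state cost on a Lipschitz domain, the resulting hierarchy of semidefinite programs converges exactly when the linearization is mean-square stabilizable and the Hamilton-Jacobi-Bellman boundary value problem has a continuous viscosity solution.

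## I. INTRODUCTION

A feedback law for a nonlinear stochastic system should come with a proof of stability and a bound on its cost. A supersolution of the Hamilton-Jacobi-Bellman (HJB) equation that vanishes at the equilibrium provides both, since it is a stochastic control Lyapunov function (SCLF) and dominates the cost of its own feedback. However, supersolutions do not in general form a convex set.

When the noise covariance equals $\lambda$ times the control authority, a logarithmic transformation makes the HJB equation linear [3]–[5]. Leong, Horowitz and Burdick [1] used this fact to compute SCLFs by sum of squares (SOS) programming. They proved that the cost $J_u$ of their controller and the optimal cost $V^*$ satisfy $J_u\le V^*-\lambda\log(1-\epsilon/\eta)$. Neither [1] nor its journal version [2] shows that $\epsilon$ can be made small, and [1] asks what can be done for noise in states without a control channel.

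Other work addresses parts of these questions. SOS lower bounds on the value function go back to [6]. Rates are known for them, and for exit problems without control [7], [8]. Density formulations give convex controller synthesis for discounted deterministic problems [9] and for almost global stability [10], but they do not produce an SCLF. Systems that are not linearly solvable are handled in [2], [11], [12] by substituting a linearly solvable problem, which in general leaves a gap. The excess cost is known to be quadratic in the feedback error when $V^*$ is smooth [11, Cor. 2.5], and to be bounded by a Sobolev error for deterministic systems [13]. Both statements need information about gradients. Fast regret bounds in discrete time are studied in [14].

This paper strengthens the result of [1] in three ways.

1. The first-order term of the cost bound is removed, with no further hypothesis and no gradient estimate (Theorem 10 and Corollary 11). What remains is sharp (Proposition 20).
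2. The equality between noise and control authority is replaced by a domination condition (Assumption 1), and the input matrix need not vanish at the origin. Synthesis remains a semidefinite program (SDP).
3. Under this condition, and mild conditions on the state cost and the domain (Assumption 13), convergence of the new hierarchy is characterized exactly (Theorem 17).

The cost bound uses the mechanism of Khasminskii's lemma [15], with a change of variable familiar from quadratic backward equations [16]. The convergence proof combines sup-convolution [17], Krylov's shaking of coefficients [18] and Soner's inward shift [19]. These tools naturally produce smooth subsolutions. Averaging in the desirability variable makes them produce smooth supersolutions too.

Section II fixes the setting. Section III constructs the relaxation, and Section IV proves stability, the cost bound and convergence. Section V gives examples, and Section VI concludes.

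## II. BACKGROUND

### A. Notation

The domain $\Omega=\{x\in\mathbb R^n\mid g_i(x)\ge0\ \forall i\}$ is compact, is defined by finitely many polynomials, and has the origin in its interior. Its boundary is covered by the faces $\partial_i\Omega=\Omega\cap\{g_i=0\}$. Set $\Omega_r=\Omega\cap\{|x|\ge r\}$ and $|v|_R^2=v^TRv$. A $C^2$ function on a compact set is understood to be $C^2$ near that set. The letter $c$ denotes a positive constant that may change between occurrences.

### B. Hamilton-Jacobi-Bellman (HJB) Equation

Consider the system
$$dx_t=(f(x_t)+G(x_t)v_t)\,dt+B(x_t)\,d\omega_t, \tag{1}$$
where $f,G,B$ are polynomial, $f(0)=0$, $B(0)=0$, and $\omega$ is a standard Brownian motion. Controls $v$ are locally square integrable and progressively measurable for the augmented filtration $\mathcal F_t$ of $\omega$. With $T$ the hitting time of $\partial\Omega$, the cost is
$$J(x,v)=\mathbb E\Big[\phi(x_T)1_{T<\infty}+\int_0^T\big(q(x_t)+\tfrac12|v_t|_R^2\big)dt\Big]. \tag{2}$$
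Here $R\succ0$, the polynomial $q$ is positive definite on $\Omega$, and the polynomial $\phi$ is positive on $\partial\Omega$. The value function is $V^*=\inf_vJ(\cdot,v)$. Stopping also at the origin, as in [1], does not change it.

Write $\Sigma=BB^T$, $M=GR^{-1}G^T$, and
$$\mathcal LV=f^T\nabla V+\tfrac12\mathrm{Tr}(\Sigma\nabla^2V),\qquad u_V=-R^{-1}G^T\nabla V,$$
$$H(V)=q+\mathcal LV-\tfrac12|u_V|_R^2. \tag{3}$$
For every vector $v$,
$$q+\tfrac12|v|_R^2+\mathcal LV+(Gv)^T\nabla V=H(V)+\tfrac12|v-u_V|_R^2. \tag{4}$$

A *continuous solution of the HJB problem* is a function $V\in C(\Omega)$ with $V(0)=0$ and $V=\phi$ on $\partial\Omega$ that solves $-H(V)=0$ in the viscosity sense [17] on $\operatorname{int}\Omega\setminus\{0\}$.

The setting of [1] is $\Sigma=\lambda M$ and $G(0)=0$. Throughout this paper only the following is assumed.

**Assumption 1.** There are a polynomial $a$, positive on $\Omega\setminus\{0\}$, and polynomial matrices $C$ and $N=N^T$, with $N\succ0$ on $\Omega$, such that
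$$\Sigma=aM+CNC^T. \tag{5}$$

Linearly solvable systems have $a=\lambda$ and $C=0$. The assumption also holds for arbitrary $G$ and $R$ whenever $\Sigma\succ0$ on $\Omega\setminus\{0\}$. Indeed, $Z=B^T\operatorname{adj}(\Sigma)G$ satisfies $BZ=(\det\Sigma)G$. One can therefore take $a=c(\det\Sigma)^2$, $C=B$ and $N=I-cZR^{-1}Z^T$ with $c$ small.

### C. Stochastic Control Lyapunov Functions (SCLF)

**Definition 2.** An SCLF is a positive definite $V\in C^2(\Omega)$ for which some feedback $u$ gives $\mathcal LV+(Gu)^T\nabla V<0$ on $\Omega\setminus\{0\}$.

Let $A$ and $B_j$ be the Jacobians at the origin of $f$ and of the $j$th column of $B$. The linearization of (1) is *mean-square stabilizable* if some gain $K$ and some $P'\succ0$ satisfy
$$(A+G(0)K)^TP'+P'(A+G(0)K)+\sum_jB_j^TP'B_j\prec0. \tag{6}$$
If this holds and $Q=\nabla^2q(0)\succ0$, then the Riccati equation
$$A^TP+PA+\sum_jB_j^TPB_j-PM(0)P+Q=0 \tag{7}$$
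has a solution $P\succ0$, which can be computed by an SDP [20]. In that case set
$$U(x)=\tfrac12x^TPx,\qquad u_0(x)=-R^{-1}G(0)^TPx.$$
Otherwise set $u_0=0$.

### D. Sum of Squares (SOS) Programming

For a set $\mathcal S$ given by polynomial inequalities, let $\mathcal P(\mathcal S)$ be its preordering. It consists of sums of terms, each an SOS polynomial times a product of defining polynomials. The SOS factors may involve additional unconstrained variables, and an equation counts as two inequalities. Restricting all terms to degree at most $d$ gives $\mathcal P_d(\mathcal S)$. Membership in $\mathcal P_d(\mathcal S)$ is a semidefinite constraint.

**Theorem 3** ([21], [22]). Let $\mathcal S$ be compact. Every polynomial that is positive on $\mathcal S$ lies in $\mathcal P(\mathcal S)$. Every symmetric polynomial matrix that is positive definite on $\mathcal S$ has a representation of the same form with SOS matrices as factors.

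Lyapunov inequalities vanish at the origin, so the following consequence is needed.

**Proposition 4.** Let $\mathcal S$ be compact with $0\in\operatorname{int}\mathcal S$. Let $F(x,y)$ be a polynomial of degree at most two in $y$, where $y$ may be absent. If $F(0,0)=0$ and $F\ge c(|x|^2+|y|^2)$ for all $x\in\mathcal S$ and all $y$, then $F\in\mathcal P(\mathcal S)$.

*Proof.* The origin is an interior minimizer, so $F$ has no constant or linear terms. Hence $F=\xi^TF_0(x)\xi$, where $\xi=(x,y)$ and $F_0$ is a symmetric polynomial matrix with $F_0(0)\succ0$.

The matrix $F_1(x)=\operatorname{diag}(|x|^2I-xx^T,0)$ is positive semidefinite, and $\xi^TF_1\xi=0$. For $x\in\mathcal S\setminus\{0\}$, its kernel consists of the vectors $(sx,y)$. On such a vector the form $F_0(x)$ equals $s^2F(x,y/s)\ge c(s^2|x|^2+|y|^2)$, and the inequality extends to $s=0$ by continuity.

By Finsler's lemma and compactness, $F_0+\beta F_1\succ0$ on $\mathcal S$ for some constant $\beta$. Apply Theorem 3 to this matrix and multiply by $\xi$ on both sides. ∎

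## III. SUM-OF-SQUARES RELAXATION OF THE HJB PDE

### A. Relaxation of the HJB Equation

**Definition 5.** Functions $V_u,V_l\in C^2(\Omega)$ form a *certificate pair* if
$$H(V_u)\le0\le H(V_l)\ \text{ on }\Omega,\qquad V_l\le\phi\le V_u\ \text{ on }\partial\Omega,\qquad V_l(0)\le0=V_u(0).$$
The associated controller is $u=u_{V_u}$, and its cost is denoted by $J_u$.

By (4), $H(V)$ is a minimum of expressions affine in $V$, so the conditions on $V_l$ are convex. To treat $V_u$, fix $\tau>0$ and define
$$\begin{aligned}F_\tau[\Psi](x,z,v)={}&\mathcal L\Psi+(Gu_0+aGv+CNz)^T\nabla\Psi\\&+\Big(\tfrac12|z|_N^2+\tfrac{a+\tau}2|v|_R^2+v^TRu_0-\tfrac q\tau\Big)\Psi.\end{aligned} \tag{8}$$
This expression is linear in $\Psi$. Define also
$$H_\tau(V)=H(V)+\frac{\tau}{2(a+\tau)}|u_0-u_V|_R^2\ \ge\ H(V).$$

**Proposition 6.** Let $V\in C^2(\Omega)$ and $\Psi=e^{-V/\tau}$. At every point where $S=\Sigma-\tau M\succeq0$,
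$$-\frac\Psi\tau H(V)=\min_y\Big\{\mathcal L\Psi+y^TS\nabla\Psi+\big(\tfrac12y^TSy-\tfrac q\tau\big)\Psi\Big\}. \tag{9}$$
At every point of $\Omega$,
$$F_\tau[\Psi]=\Psi\Big(-\tfrac1\tau H_\tau(V)+\tfrac12|z-z_*|_N^2+\tfrac{a+\tau}2|v-v_*|_R^2\Big), \tag{10}$$
where $z_*=C^T\nabla V/\tau$ and $v_*=-(au_V+\tau u_0)/(\tau(a+\tau))$.

*Proof.* The chain rule gives
$$\nabla\Psi=-\frac\Psi\tau\nabla V,\qquad \mathcal L\Psi=\frac\Psi\tau\Big(-\mathcal LV+\frac1{2\tau}\nabla V^T\Sigma\nabla V\Big).$$
The minimum in (9) is attained at $y=\nabla V/\tau$, and substitution proves (9).

For (10), use (5) and complete the squares in $z$ and $v$. The terms containing $C$ cancel. What remains, multiplied by $\tau/\Psi$, is
$$-H(V)+\frac{a-\tau}{2\tau}|u_V|_R^2+u_0^TRu_V-\frac{|au_V+\tau u_0|_R^2}{2\tau(a+\tau)}=-H_\tau(V).\qquad∎$$

### B. Controller Synthesis

For an integer $k\ge1$, let $E_k$ be the Taylor polynomial of $e^t$ of degree $8k^2+1$. Since this degree is odd, $E_k(t)\le e^t$ for all real $t$. The estimate $i!\ge(i/e)^i$ gives
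$$0\le e^t-E_k(t)\le e^{-8k^2}\min\{1,t^2\},\qquad |t|\le k^2. \tag{11}$$

Set $\tau=1/k$. The unknowns of the following SDP are a number $\delta$ and polynomials $\Psi_l,V_l$ in $x$ of degree at most $d$:
$$\begin{aligned}\min\ \ &\delta\\ \text{s.t.}\ \ &F_\tau[\Psi_l]\in\mathcal P_d(\Omega)\\ &q+\tfrac12|v|_R^2+\mathcal LV_l+(Gv)^T\nabla V_l\in\mathcal P_d(\Omega)\\ &\tau\big(E_k(t)\Psi_l-1-t\big)+V_l+\delta|x|^2\in\mathcal P_d(\Omega\times[-1,k^2])\\ &\Psi_l-e^{-k^2}\in\mathcal P_d(\Omega)\\ &E_k(-\phi/\tau)-\Psi_l\in\mathcal P_d(\partial_i\Omega),\quad\phi-V_l\in\mathcal P_d(\partial_i\Omega)\quad\forall i\\ &\Psi_l(0)=1,\quad V_l(0)=0.\end{aligned} \tag{12}$$
The output is $V_u=-\tau\log\Psi_l$, with the rational controller $u=\tau R^{-1}G^T\nabla\Psi_l/\Psi_l$.

The first two constraints impose the HJB inequalities. The third compares $V_u$ with $V_l$ through an auxiliary scalar $t\in[-1,k^2]$. The coordinatewise monotonicity constraints of [1] are not needed.

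### C. Hierarchy of SOS Programs

Let $\delta_{k,d}$ be the infimum in (12), equal to $+\infty$ if the program is infeasible. It is nonincreasing in $d$. The hierarchy is said to *converge* if
$$\lim_{k\to\infty}\lim_{d\to\infty}\delta_{k,d}=0.$$

**Remark 7.** Suppose $a$ is a constant $\lambda$. Then (5) forces $G(0)=0$, so $u_0=0$. One may keep $\tau=\lambda$ fixed and set $v=0$ in the first constraint, because
$$F_\lambda[\Psi](x,z,0)=\Psi\big(-H(V)/\lambda+\tfrac12|z-z_*|_N^2\big).$$
In this case the supersolutions form a convex set in the variable $\Psi$, even with noise in unactuated states. All results below hold for this variant, with $H$ in place of $H_\tau$ in the proofs.

## IV. ANALYSIS

This section first shows that certificate pairs yield stabilizing controllers. It then bounds their cost, and finally determines when the hierarchy converges.

### A. The Approximate Solutions are SCLFs

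The verification argument is that of [1]. It is repeated here because its slack terms are needed later.

**Theorem 8.** For every certificate pair, $V_l\le V^*\le J_u\le V_u$, and $V_u$ is an SCLF. Under $u$ the origin is asymptotically stable in probability, and $x_t\to0$ almost surely on $\{T=\infty\}$.

*Proof.* If a control satisfies $\mathbb E\int_0^Tq\,dt<\infty$, there are times $t_j\to\infty$ with $\mathbb E[q(x_{t_j});t_j<T]\to0$. A continuous $W$ with $W(0)=0$ satisfies $|W|\le s+c_sq$ for every $s>0$. Therefore
$$\mathbb E\big[|W(x_{t_j})|;\,t_j<T\big]\to0. \tag{13}$$

The feedback $u$ is $C^1$, so the closed loop is well posed up to $T$. Define the nonnegative quantities
$$I_t=-\int_0^{t\wedge T}H(V_u)(x_s)\,ds,\qquad b_T=(V_u-\phi)(x_T)1_{T<\infty}.$$
By Itô's formula and (4), the process $V_u(x_{t\wedge T})+\int_0^{t\wedge T}(q+\frac12|u|_R^2)ds+I_t$ is a martingale in closed loop. Since $V_u$ is bounded, both increasing terms have bounded expectation. Passing to the limit with (13) gives
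$$V_u(x)-J_u(x)=\mathbb E[I_\infty+b_T]\ge0. \tag{14}$$

For a control $v$ of finite cost, let
$$\mathcal J_t=\mathbb E\Big[\phi(x_T)1_{T<\infty}+\int_{t\wedge T}^T\big(q+\tfrac12|v|_R^2\big)ds\ \Big|\ \mathcal F_t\Big].$$
By (4), $V_l(x_{t\wedge T})+\int_0^{t\wedge T}(q+\frac12|v|_R^2)ds$ is a submartingale. Applying (13) to $\max\{V_l,0\}$ gives
$$V_l(x_{t\wedge T})\le\mathcal J_t. \tag{15}$$
In particular, $V_l\le V^*$.

By (14), $V_u\ge J_u>0$ away from the origin. By (4), the closed-loop generator applied to $V_u$ is at most $-q$. Thus $V_u$ is an SCLF.

In closed loop, $V_u(x_{t\wedge T})$ is a nonnegative supermartingale. The maximal inequality gives stability in probability and $\mathbb P(T<\infty)\le V_u(x)/\min_{\partial\Omega}\phi$. The supermartingale also converges almost surely. On $\{T=\infty\}$ its limit is zero because $\int_0^\infty q\,dt<\infty$, and hence $x_t\to0$. ∎

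**Corollary 9.** Every feasible point of (12) gives a certificate pair with $V_u-V_l\le\delta|x|^2$. Its controller is asymptotically stabilizing in probability, and $J_u\le V^*+\delta|x|^2$.

*Proof.* The fourth constraint makes $V_u$ well defined. The first two give the HJB inequalities by (10) and (4). The boundary inequalities follow from $E_k\le\exp$. Thus $(V_u,V_l)$ is a certificate pair, and $V_u\ge0$ by Theorem 8. Now evaluate the third constraint at $t=V_u(x)/\tau\in[0,k^2]$, where $E_k(t)\Psi_l(x)\le1$. ∎

### B. Bound on the Total Trajectory Cost

The estimate in [1] discards the right side of (14). The next theorem shows that, for a small gap, this term accounts for almost all of $V_u-V^*$.

**Theorem 10.** Let $(V_u,V_l)$ be a certificate pair with $V_u-V_l\le\Delta$, where $\Delta>0$. Let $\alpha$ be continuous and nondecreasing on $[0,\Delta]$ and positive on $(0,\Delta]$. Suppose that $\Sigma(x)\succeq\alpha\big(V_u(x)-V_l(x)\big)M(x)$ on $\Omega$. Then
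$$J_u-V^*\le\int_0^\Delta\Big[1-\exp\Big(-\int_w^\Delta\frac{ds}{\alpha(s)}\Big)\Big]dw. \tag{16}$$
In particular, if $\Sigma\succeq\lambda M$ on $\Omega$ for a constant $\lambda>0$, then
$$J_u-V^*\le\Delta-\lambda\big(1-e^{-\Delta/\lambda}\big)\le\frac{\Delta^2}{2\lambda}. \tag{17}$$

*Proof.* Define $\Phi=0$ on $(-\infty,0]$, and extend it continuously by
$$\Phi'(w)=\exp\Big(-\int_w^\Delta\frac{ds}{\alpha(s)}\Big),\qquad 0<w\le\Delta.$$
Then $\Phi$ is convex, $0\le\Phi'\le1$, and $\alpha\Phi''=\Phi'$ on $(0,\Delta]$. It suffices to prove
$$\Phi\big(V_u(x)-V^*(x)\big)\le V_u(x)-J_u(x). \tag{18}$$
Indeed, with $w=V_u-V^*\in[0,\Delta]$, this gives $J_u-V^*\le w-\Phi(w)\le\Delta-\Phi(\Delta)$, which is (16).

*Step 1: truncation of competing controls.* Take a control $v$ of finite cost, with times $t_j$ as in (13). Let $\sigma$ be the minimum of $T$, $t_j$, the first time $|x_t|\le1/j$, and the first time $\int_0^t|v|^2ds\ge m$. Follow $v$ until $\sigma$ and the feedback $u$ afterwards. By Theorem 8, the new control costs at most
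$$J(x,v)+\mathbb E[V_u(x_\sigma);\sigma<T].$$
As $m\to\infty$, the upper limit of the last term is at most $\mathbb E[V_u(x_{t_j});t_j<T]+\max_{|y|\le1/j}V_u(y)$. This tends to zero as $j\to\infty$. Hence $V^*(x)$ is the infimum over such truncated controls. Fix one of them, and call it $v$ again.

*Step 2: change of measure.* With $B^+$ the pseudoinverse, let
$$\theta_t=B(x_t)^+G(x_t)\big(v_t-u(x_t)\big)1_{t<\sigma}.$$
Wherever $\Sigma\succeq\beta M$ with $\beta>0$, the range of $G$ lies in that of $B$, and $\sqrt\beta\,B^+GR^{-1/2}$ has norm at most one.

Apply this first with $\beta=a(x_t)$, which is bounded below before $\sigma$. It follows that $B\theta=G(v-u)$ for $t<T$, and that $\int_0^\infty|\theta|^2dt$ is bounded by a constant. The hypothesis on $\alpha$ likewise gives
$$\alpha(V_u-V_l)\,|\theta|^2\le|v-u|_R^2. \tag{19}$$

By Girsanov's theorem, $\omega_t+\int_0^t\theta\,ds$ is a Brownian motion under an equivalent measure $\mathbb Q$. Under $\mathbb Q$, the state solves the closed-loop equation for $u$. Thus (14) holds with $\mathbb E^{\mathbb Q}$.

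*Step 3: a submartingale.* Put $Y_t=V_u(x_{t\wedge T})-\mathcal J_t$, where $\mathcal J_t$ is computed for $v$ under the original measure. By (15),
$$Y_t\le(V_u-V_l)(x_{t\wedge T})\le\Delta.$$
By (4) and the martingale representation theorem, $Y$ is continuous, is constant after $T$, and before $T$ satisfies
$$dY_t=\big(H(V_u)+\tfrac12|v-u|_R^2\big)dt+\zeta_t^Td\omega_t$$
for some locally square integrable $\zeta$.

Apply the Itô-Tanaka formula to $\Phi(Y)$. Any local time term at zero is nondecreasing. Apart from it, the drift under $\mathbb Q$ vanishes on $\{Y\le0\}$. On $\{Y>0\}$ it equals
$$\Phi'(Y)\Big[H(V_u)+\tfrac12|v-u|_R^2-\zeta^T\theta+\frac{|\zeta|^2}{2\alpha(Y)}\Big].$$
By (19) and the monotonicity of $\alpha$, we have $|v-u|_R^2\ge\alpha(Y)|\theta|^2$. The last three terms in the bracket therefore have a nonnegative sum. Since $H(V_u)\le0$ and $0\le\Phi'\le1$, the drift is at least $H(V_u)$ in both cases.

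Hence $\Phi(Y_t)+I_t$ is a local $\mathbb Q$-submartingale. It is bounded on bounded time intervals, so it is a submartingale.

*Step 4: passage to the limit.* For $t\ge T$ we have $\Phi(Y_t)=\Phi(b_T)\le b_T$. On $\{T=\infty\}$ we have $Y_t\le V_u(x_t)\to0$ by Theorem 8. Letting $t\to\infty$ and using (14),
$$\Phi\big(V_u(x)-J(x,v)\big)=\Phi(Y_0)\le\mathbb E^{\mathbb Q}[b_T+I_\infty]=V_u(x)-J_u(x).$$
Taking the supremum over truncated controls proves (18). The choice $\alpha\equiv\lambda$ gives (17). ∎

**Corollary 11.** In the setting of [1], let $(\Psi_u,\Psi_l,\epsilon)$ be feasible for the program of that paper, with $\epsilon<\eta=e^{-\|V^*\|_\infty/\lambda}$. Then its controller satisfies
$$J_u\le V^*-\lambda\log\Big(1-\frac\epsilon\eta\Big)-\lambda\frac\epsilon\eta. \tag{20}$$

*Proof.* The constraints of [1] include $\mathcal L\Psi_l\ge q\Psi_l/\lambda$, $\mathcal L\Psi_u\le q\Psi_u/\lambda$ and $\Psi_u-\Psi_l\le\epsilon$ on $\Omega$. They also include $\Psi_l\le e^{-\phi/\lambda}\le\Psi_u$ on the boundary and $\Psi_l(0)=1$. The comparison result of [1, Sec. III-A] gives $\Psi_u\ge e^{-V^*/\lambda}\ge\eta$. Hence $\Psi_u(0)\ge1$ and $\Psi_l/\Psi_u\ge1-\epsilon/\eta>0$.

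By (9) with $S=0$, the functions $V_u=-\lambda\log\Psi_l$ and $V_l=-\lambda\log\Psi_u$ form a certificate pair. Apply (17) with $\Delta=-\lambda\log(1-\epsilon/\eta)$. ∎

At $\epsilon/\eta=10^{-2}$, for example, the guaranteed excess cost falls from about $10^{-2}\lambda$ to about $5\cdot10^{-5}\lambda$. A second-order bound also holds when the noise-to-control ratio vanishes quadratically at the origin.

**Corollary 12.** Suppose $\Sigma\succeq\kappa|x|^2M$ on $\Omega$ with $\kappa>0$, and let $D=\max_\Omega|x|$. Every feasible point of (12) satisfies
$$J_u-V^*\le\frac{D^2\delta^2}{\kappa+\delta}.$$

*Proof.* If $\delta=0$, use Corollary 9. Otherwise apply (16) with $\Delta=\delta D^2$ and $\alpha(s)=\kappa s/\delta$. ∎

### C. Convergence of the Hierarchy

The following is assumed in this subsection.

**Assumption 13.** The state cost satisfies $q\ge c|x|^2$ on $\Omega$. Each $g_i$ is positive in the interior of $\Omega$. There is a smooth vector field $\nu$ such that, for all small $\ell>0$ and all $x\in\Omega$, the ball of radius $3\ell$ about $x+\ell\nu(x)$ lies in $\Omega$.

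The last condition holds for Lipschitz domains. For convex $\Omega$, a large multiple of $-x$ will do.

**Lemma 14.** Let $V$ be a continuous solution of the HJB problem, and let $r,s>0$. There are smooth functions $W^\pm$ with $|W^\pm-V|\le s$ on $\Omega$ and $H(W^+)<0<H(W^-)$ on $\Omega_r$.

*Proof.* For $\rho>0$, define the semiconvex function
$$V^\rho(\xi)=\max_{y\in\Omega}\{V(y)-|\xi-y|^2/(2\rho)\}.$$
For $\xi\in\Omega$, a maximizer satisfies $|\xi-y|^2\le2\rho(V(y)-V(\xi))$. By uniform continuity, $|\xi-y|\le\ell$ for some $\ell=\ell(\rho)>0$ with $\ell^2/\rho\to0$ as $\rho\to0$.

For $|h|\le\ell$, set $\pi_h(x)=x+\ell\nu(x)+h$ and $W_h=V^\rho\circ\pi_h$. These functions are locally semiconvex and tend to $V$ uniformly on $\Omega$. Let $\mathcal O=\{x\in\operatorname{int}\Omega:|x|>r/2\}$. All error terms below are uniform in $h$ and in $x\in\mathcal O$ as $\rho\to0$.

*Step 1: an inequality almost everywhere.* For almost every $x\in\mathcal O$, the function $V^\rho$ is twice differentiable at $\xi=\pi_h(x)$. Its gradient there is $p=(y-\xi)/\rho$, and its Hessian satisfies $X\succeq-I/\rho$. For small $\rho$, the maximizer $y$ is nonzero and, by Assumption 13, interior to $\Omega$. Note that $|x-y|=O(\ell)$ and $\ell|p|=o(1)$.

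Define the symmetric matrix $X'$ by
$$b^TX'b=\min_{b'}\{b'^TXb'+2|b'-b|^2/\rho\}.$$
The minimizer is $b'=(I+\rho X/2)^{-1}b$. With this choice,
$$V(y+b)\le V^\rho(\xi+b')+\frac{|\xi+b'-y-b|^2}{2\rho}\le V(y)+p^Tb+\tfrac12b^TX'b+o(|b|^2).$$
Put $\beta=(p^TM(y)p)^{1/2}$. The viscosity inequality at $y$ gives
$$q(y)+f(y)^Tp+\tfrac12\mathrm{Tr}\big(B(y)^TX'B(y)\big)\ge\tfrac12\beta^2.$$

The matrix $\tilde B=D\pi_h(x)B(x)$ differs from $B(y)$ by $O(\ell)$. Applying the definition of $X'$ column by column yields
$$\mathrm{Tr}(\tilde B^TX\tilde B)\ge\mathrm{Tr}\big(B(y)^TX'B(y)\big)-O(\ell^2/\rho).$$
The chain rule now gives
$$\mathcal LW_h(x)\ge-q(x)+\tfrac12\beta^2-o(1),\qquad|u_{W_h}(x)|_R=\beta+o(1).$$
For fixed $\mu\in(0,1)$, it follows that
$$H(\mu W_h)\ge(1-\mu)q+\tfrac\mu2\beta^2-\tfrac{\mu^2}2(\beta+o(1))^2-o(1)\ge(1-\mu)q-o(1).$$
The last step is uniform in $\beta$ because $\mu>\mu^2$.

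Choose $\mu$ near one and then $\rho$ small. For all $|h|\le\ell$, we obtain $|\mu W_h-V|\le s$ on $\Omega$ and $H(\mu W_h)\ge c$ almost everywhere in $\mathcal O$.

Repeat the argument with the locally semiconcave functions $W'_h=-(-V)^\rho\circ\pi_h$, the opposite viscosity inequality, and a factor $\mu'>1$. This gives $|\mu'W_h'-V|\le s$ on $\Omega$ and $H(\mu'W'_h)\le-c$ almost everywhere in $\mathcal O$.

*Step 2: averaging.* The distributional Hessian of a semiconvex function dominates its pointwise Hessian. So, for each fixed $v$, the left side of (4) evaluated at $\mu W_h$ is at least $c$ as a distribution on $\mathcal O$. Average $\mu W_h$ against a smooth probability density supported in $|h|\le\ell$. The average $W^-$ is smooth and satisfies the same affine inequalities. Hence $H(W^-)\ge c$ on $\mathcal O$.

For the upper function, let $\lambda=\min_{\Omega_{r/2}}a>0$, so that (9) holds on $\mathcal O$ with $\tau=\lambda$. The functions $\exp(-\mu'W'_h/\lambda)$ are locally semiconvex. For them, every linear expression in (9) is bounded below by one positive constant, almost everywhere and hence as a distribution. Their average $\bar\Psi$ is smooth and positive, and it satisfies the same inequalities. Thus $W^+=-\lambda\log\bar\Psi$ has $H(W^+)\le-c$ on $\mathcal O$.

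Both $W^\pm$ are within $s$ of $V$. The inequalities extend by continuity to the closure of $\mathcal O$, which contains $\Omega_r$. ∎

The next lemma adapts the standard regularized maximum to both signs of $H$.

**Lemma 15.** Let $V_1,V_2$ be $C^2$ on a compact set $\mathcal Z\subset\Omega\setminus\{0\}$, and let $\gamma>0$. If both satisfy $H>0$ on $\mathcal Z$, then so does some $C^2$ function that lies between $\max_iV_i$ and $\max_iV_i+\gamma$ and equals $\max_iV_i$ wherever $|V_1-V_2|\ge\gamma$. The analogous statement holds for $H<0$, with a function between $\min_iV_i-\gamma$ and $\min_iV_i$.

*Proof.* Take a smooth convex even $\chi$ with $\chi(t)=|t|/2$ for $|t|\ge\gamma'$, and form $\frac12(V_1+V_2)+\chi(V_1-V_2)$. Its gradient is a convex combination of the two gradients. Its Hessian dominates the same combination of the Hessians. Its value is within $O(\gamma')$ of that combination of the values. The first claim follows from (4).

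For the second claim, apply this operation to $e^{-V_i/\lambda}$ with $\lambda=\min_{\mathcal Z}a$, and use (9). The minimizing $y$ is bounded independently of $\gamma'$, so the loss in the inequality is $O(\gamma')$. Take $\gamma'$ small. ∎

**Proposition 16.** Suppose the linearization is mean-square stabilizable and the HJB problem has a continuous solution $V$. For each $\delta>0$ there is a certificate pair $(V^+,V^-)$ such that:

1. $V^\pm$ and their gradients vanish at the origin;
2. $V^-<\phi<V^+$ on $\partial\Omega$, and $V^+-V^-\le\frac\delta2|x|^2$ on $\Omega$;
3. $H(V^-)\ge c|x|^2$ and $H_\tau(V^+)\le-c|x|^2$ on $\Omega$, for all small $\tau$.

*Proof.* Fix $\sigma\in(0,1)$ with $3\sigma U\le\frac\delta2|x|^2$. Write $\mathcal L_0=\mathcal L+(Gu_0)^T\nabla$. By (7),
$$H(U)=O(|x|^3),\qquad\mathcal L_0U=-q-\tfrac12|u_0|_R^2+O(|x|^3),\qquad|B^T\nabla U|^2=O(|x|^4). \tag{21}$$

*Step 1: an upper barrier.* By (21), for a small exponent $b>0$,
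$$\mathcal L_0U^{1+b}=(1+b)U^b\Big(\mathcal L_0U+\frac{b|B^T\nabla U|^2}{2U}\Big)\le0$$
near the origin. Let $U^+=(1+\sigma)U+\beta U^{1+b}$, which is $C^2$. By (4) and (21), there is a ball $\{|x|\le r_1\}\subset\operatorname{int}\Omega$, independent of $\beta\ge0$, on which
$$H(U^+)+\tfrac12|u_0-u_{U^+}|_R^2\le-\sigma q/2. \tag{22}$$
Choose $\beta$ so that $U^+>\max_\Omega V+5$ for $r_1/2\le|x|\le r_1$.

*Step 2: a lower barrier.* Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,-2]$ and to zero on $[0,\infty)$, with $|\chi'|\le1$. For $w_0>0$, define $\Theta(0)=0$ and $\Theta'(w)=(1-\sigma)\chi(w_0\log(w/w_0))$. Then $\Theta'=0$ for $w\ge w_0$, and $|w\Theta''|\le w_0$. For $w_0$ small, (21) shows that $U^-=\Theta(U)$ satisfies
$$H(U^-)\ge(1-\Theta')q+\Theta'H(U)-\tfrac12|\Theta''|\,|B^T\nabla U|^2\ge\sigma q/2$$
on $\Omega$. Also $0\le U^-\le w_0<\min_{\partial\Omega}\phi$, and $U^-=(1-\sigma)U$ near the origin.

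*Step 3: gluing.* Choose $r_0<r_1$ so that $U^+-U^-\le3\sigma U$ for $|x|\le r_0$. Choose $s\in(0,1)$ with $8s\le\delta r_0^2/2$. Choose $r<r_1/4$ with $U^++|V|<s$ for $|x|\le2r$. Take $W^\pm$ from Lemma 14.

For $|x|\le2r$ we have $W^++3s>U^++s$ and $W^--3s<U^--s$. For $r_1/2\le|x|\le r_1$ we have $W^++3s<U^+-1$. Lemma 15, with $\gamma$ small, therefore gives $C^2$ functions defined as follows:

- $V^+$ is $U^+$ for $|x|\le r$, the regularized minimum of $U^+$ and $W^++3s$ for $r\le|x|\le r_1$, and $W^++3s$ beyond $r_1$.
- $V^-$ is $U^-$ for $|x|\le r$, and the regularized maximum of $U^-$ and $W^--3s$ on $\Omega_r$.

Property 1 is immediate. On $\partial\Omega$ we have $V^+\ge\phi+2s$ and $V^-\le\max\{w_0,\phi-2s\}+\gamma<\phi$. The difference $V^+-V^-$ is at most $U^+-U^-$ for $|x|\le r_0$, and at most $8s$ everywhere. This proves property 2.

For $|x|\le r$, property 3 follows from (22) and Step 2, since $\tau/(a+\tau)\le1$. On the compact set $\Omega_r$ we have $H(V^+)<0<H(V^-)$, and $H_\tau(V^+)-H(V^+)=O(\tau)$ because $a$ is bounded below there. ∎

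**Theorem 17.** Under Assumptions 1 and 13, the following are equivalent.

1. The hierarchy (12) converges.
2. There are certificate pairs with $\|V_u-V_l\|_\infty$ arbitrarily small.
3. The linearization is mean-square stabilizable, and the HJB problem has a continuous solution.

*Proof.* Statement 1 implies statement 2 by Corollary 9.

Assume statement 2. By Theorem 8, $V^*$ is a uniform limit of classical subsolutions and also of classical supersolutions. By stability of viscosity solutions [17], it is a continuous solution of the HJB problem.

For any one pair, $V_u$ has a minimum at the origin, so $P'=\nabla^2V_u(0)\succeq0$. The second-order terms of $\mathcal LV_u+(Gu)^T\nabla V_u\le-c|x|^2$ give the inequality (6) with $K=-R^{-1}G(0)^TP'$. If $P'x=0$, the quadratic form in (6) is nonnegative at $x$, so $x=0$. Hence $P'\succ0$, and statement 3 holds.

Assume statement 3. Fix $\delta>0$, take $V^\pm$ from Proposition 16, and put $\Psi=e^{-V^+/\tau}$. By Theorem 8, $\Psi\le1$. We examine the expressions in (12) at $(\Psi,V^-)$ for large $k$.

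By (10) and (4), the first two expressions are at least $c(|x|^2+|z|^2+|v|^2)$ and $c(|x|^2+|v|^2)$, respectively. This uses property 3 and the fact that $z_*$, $v_*$ and $u_{V^-}$ are $O(|x|)$. Here $c$ may depend on $k$.

With $y=t-V^+/\tau$, the third expression equals
$$\tau(e^y-1-y)+\delta|x|^2-(V^+-V^-)-\tau\Psi\,(e^t-E_k(t)).$$
Since $y\ge-O(k)$, we have $e^y-1-y\ge e^{-O(k)}y^2$. Also $t^2\le2y^2+O(k^2)|x|^2$. By (11), the last term is absorbed for large $k$. The expression is then at least $c(|x|^2+t^2)$.

For large $k$ we also have $\Psi>e^{-k^2}$ on $\Omega$. On the faces, which lie in $\partial\Omega$, we have $\phi-V^->0$ and
$$E_k(-\phi/\tau)-\Psi\ge e^{-O(k)}-e^{-8k^2}>0.$$

Fix any such $k$. Approximate $\Psi$ and $V^-$ in $C^2$ by polynomials with the same values and gradients at the origin. The errors are $o(1)|x|^2$, and their gradients are $o(1)|x|$. Since $f$, $B$ and $u_0$ vanish at the origin, the three quadratic lower bounds persist with smaller constants. So do the strict inequalities.

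The first three expressions vanish when all their variables are zero, so Proposition 4 places them in their preorderings. Theorem 3 does the same for the remaining ones. Hence $\lim_d\delta_{k,d}\le\delta$ for all large $k$. Since $\delta$ was arbitrary, statement 1 follows. ∎

Existence of a continuous solution is a standing assumption in [1]. It is automatic in the following case.

**Corollary 18.** Let Assumption 13 hold, let $\partial\Omega$ be smooth, and let $\Sigma\succ0$ on $\Omega\setminus\{0\}$. For arbitrary $G$ and $R\succ0$, the hierarchy converges if and only if the linearization is mean-square stabilizable.

*Proof.* It remains to construct a continuous solution when (6) holds. By (4) and (21), there is a small $r_1$ such that $H(\beta U)<0$ for $0<|x|\le r_1$ and all $\beta\ge2$. Choose $r_2<r_1$ with $m=\max_{|x|=r_2}U<\min_{|x|=r_1}U$.

On $\Omega_{r_2}$ the operator $\mathcal L$ is uniformly elliptic. Let $x^1$ be the first coordinate. For suitable positive constants, $W=c_1-c_2e^{c_3x^1}$ satisfies $q+\mathcal LW<0$ and $W>\max_{\partial\Omega}\phi$ there.

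For large $\beta$, the function $W+\beta m$ exceeds $\beta U$ on $|x|=r_2$ and is below it on $|x|=r_1$. Lemma 15 joins the two into a function $\bar V\ge0$. It satisfies $H(\bar V)\le0$ on $\Omega$, $\bar V\ge\phi$ on $\partial\Omega$, and $\bar V=\beta U$ near the origin. Also $H(0)=q\ge0$.

For a smooth uniformly elliptic Dirichlet problem with at most quadratic growth in the gradient, ordered sub- and supersolutions enclose a solution [23]. Thus, for small $r$, the equation $H(V)=0$ has a solution on $\Omega_r$ between $0$ and $\bar V$, with data $\phi$ on $\partial\Omega$ and $0$ on $|x|=r$.

Uniformly bounded solutions of such equations obey uniform local Hölder estimates on their second derivatives, up to boundary portions with fixed smooth data [24, Ch. 4]. Along a subsequence $r\to0$, the solutions therefore converge to a classical solution on $\Omega\setminus\{0\}$ with boundary values $\phi$. It is continuous at the origin because $0\le V\le\bar V$. ∎

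**Remark 19.** The proof of Theorem 17 derives (6) from a single certificate pair. When $G(0)=0$, as in the standing hypotheses of [1], the gain plays no role in (6). For $q\ge c|x|^2$, those hypotheses therefore admit a certificate pair only if the uncontrolled linearization is already mean-square stable. Allowing $a(0)=0$ in (5) removes this restriction.

## V. EXAMPLES

The examples in this section are analytic. The first shows that (20) cannot be improved.

**Proposition 20.** For each $\epsilon\in(0,1)$ there is a sequence of scalar problems in the setting of [1], with $\lambda=1$, and of feasible points with error $\epsilon$, along which $\eta\to1$ and
$$\sup_\Omega(J_u-V^*)\to-\log(1-\epsilon)-\epsilon.$$

*Proof.* Take $\Omega=[-1,1]$, $R=1$ and
$$dx=-\tfrac32x\,dt+x(v\,dt+d\omega).$$
With $y=x^4$, one has $\mathcal L[\beta(x^4)]=8y^2\beta''(y)$ for any smooth $\beta$, and $\mathcal L[x^2]=-2x^2$.

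Fix $y_0\in(0,1-\epsilon)$. Let $\beta_j$ be the Bernstein polynomials of $\min\{y/y_0,1\}$ on $[0,1]$. They are concave and nondecreasing, with $\beta_j(0)=0$ and $\beta_j(1)=1$. They converge uniformly, and their derivatives converge almost everywhere. Set
$$\Psi_l=1-\epsilon\big[(1-\tfrac1j)\beta_j(x^4)+\tfrac1jx^2\big],\qquad\Psi_u=1,\qquad q=\phi=\tfrac\epsilon jx^2.$$
Then $\mathcal L\Psi_l\ge2q\ge q\Psi_l$, $\Psi_l(0)=1$, and $\Psi_l(\pm1)=1-\epsilon\le e^{-\epsilon/j}$. Moreover $\Psi_l$ decreases in $|x|$. Thus all inequalities of [1] hold, including the monotonicity constraints. They have SOS certificates by the Markov-Lukács theorem.

The pair $(\phi,0)$ is a certificate pair, so $V^*\le\epsilon/j$ and $\eta\to1$.

Write $\Psi(y)$ for $\Psi_l$ as a function of $y$. In closed loop, $u=4y\Psi'/\Psi$ and $dy=4y(u\,dt+d\omega)$. This diffusion has generator $8y^2\Psi^{-2}\partial_y(\Psi^2\partial_y)$ and scale function $S(y)=\int_0^y\Psi^{-2}$. Starting from $y_0$, the Green function formula gives
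$$J_u\ge\mathbb E\int_0^T\tfrac12u^2dt\ge\Big(1-\frac{S(y_0)}{S(1)}\Big)\int_0^{y_0}S(y)\Psi'(y)^2dy.$$

We have $S(y_0)\le y_0/(1-\epsilon)$ and $S(1)\ge1$. On $[0,y_0]$, the limits as $j\to\infty$ are $\Psi=1-\epsilon y/y_0$ and $S=(y_0/\epsilon)(1/\Psi-1)$. Fatou's lemma yields
$$\liminf_{j\to\infty}\,(J_u-V^*)(y_0^{1/4})\ge\Big(1-\frac{y_0}{1-\epsilon}\Big)\int_{1-\epsilon}^1\Big(\frac1s-1\Big)ds.$$
The integral equals $-\log(1-\epsilon)-\epsilon$. Let $y_0\to0$ along a diagonal sequence. Corollary 11 supplies the matching upper bound. ∎

Multiplying $q$, $\phi$ and $R$ by $\lambda$ gives the same conclusion for every $\lambda>0$.

Next, take the unstable drift used in [1], now with multiplicative noise:
$$dx=(-x^3+5x^2+3x+v)\,dt+\sigma x\,d\omega,\qquad\Omega=[-1,1],\quad q=x^2,\quad R=1,$$
where $\sigma\ne0$. This system is not linearly solvable. However, (5) holds with $a=\sigma^2x^2$ and $C=0$, and every gain $K<-3-\sigma^2/2$ satisfies (6). By Corollary 18 the hierarchy converges. By Corollary 12, each feasible point gives a stabilizing controller with excess cost at most $\delta^2/(\sigma^2+\delta)$.

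Finally, Theorem 17 fails if Assumption 1 is dropped. Take $dx=v\,dt$ on $[-1,1]$ with $R=1$, $q=x^2/2$ and $\phi=x^2/4$. The linearization is stabilizable, and $\min\{x^2/2,\,3/4-x^2/2\}$ is a continuous solution of the HJB problem.

For a certificate pair, $H(V_u)\le0$ forces $|V_u'|\ge|x|$. So $V_u'$ has constant sign on $(0,1]$, and this sign is positive because $V_u\ge0$. Hence $V_u(1)\ge1/2$, while $V_l(1)\le1/4$. No certificate pair has a gap below $1/4$.

## VI. CONCLUSION

The controller of Leong, Horowitz and Burdick has an excess cost of second order in the approximation error, and (20) is the sharp bound over feasible points. Linear solvability can be weakened to the domination condition (5) while keeping a semidefinite formulation. Under Assumption 13, the resulting hierarchy converges whenever $C^2$ certificate pairs of arbitrarily small gap exist.

No rate of convergence is proved here, and (12) has not been tested numerically. Its parameters were chosen to keep the proofs short, and small values of $\tau$ are likely to require high degrees. Degree bounds, and certificates for deterministic systems with nonsmooth value functions, are left for further work.
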